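\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Markovian Planning in MDPs with Two Reachability Specifications:\\ No Algorithm Beats the Factor 2/3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the synthesis of Markovian policies, which see only the current state and time, for finite Markov decision processes (MDPs) with a reachability objective and a reachability constraint. With two bits of memory, this planning problem is a linear program. Without them, we prove that it is undecidable whether the two targets can be reached with probabilities close to $1$ and $1/2$, or whether the two probabilities always sum to at most $1+\varepsilon$. Hence no algorithm, whatever its running time, guarantees a fraction above $2/3$ of both the Markovian optimum and the constraint threshold. We then give a matching algorithm for MDPs in which no two maximal end components are reachable from each other. On this class, allowing an initial lottery and an arbitrarily small additive error, fractions $\gamma_1$ of the optimum and $\gamma_2$ of the threshold can be guaranteed if and only if $2\gamma_1+\gamma_2\le2$ and $\gamma_1+2\gamma_2\le2$. For weighted sums no lottery is needed, and the best computable factor on this class is $2/3$ for two targets and $1/2$ for arbitrarily many.
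\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} autonomous system is rarely given a single task. A delivery drone, for instance, should reach its customer and should also pass an inspection site with a prescribed probability. Its best action then depends on which tasks are already done. Many planning and learning methods do not record this information. They search over \emph{Markovian} policies, whose actions depend only on the current state and time.

Xuan and Wang~\cite{xuan} use this mismatch to motivate their study of constrained planning with co-safe linear temporal logic (sc-LTL). They give a Markov decision process (MDP) with two reachability specifications in which no Markovian policy is optimal. They then compute, by linear programming, an optimal policy that switches when one specification is met. In their example, however, the clock is an almost perfect substitute for memory. A Markovian policy can try for the first target for a long time, assume that it has succeeded, and move on. This leaves a basic question open. Can one determine how much Markovian policies achieve on a given model, and compute a good one?

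The question looks tractable. The state is fully observed, the model is known, and the only information the policy lacks is two bits, each of which changes at most once. We show that the Markovian optimum nevertheless cannot be approximated to arbitrary accuracy by any algorithm. All our models are finite with rational probabilities, and all guarantees are up to an arbitrarily small additive error.
\begin{enumerate}
\item With two targets, no algorithm guarantees a factor above $2/3$. If the constraint threshold is not scaled down, no algorithm guarantees any positive fraction of the objective. With arbitrarily many targets, no factor above $1/2$ is possible.
\item These bounds are attained on \emph{ordered} MDPs, in which no two maximal end components are reachable from each other. On this class we determine the whole region of computable guarantees for one objective and one constraint, where the output may be a lottery over Markovian policies.
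\end{enumerate}
Our hard instances are ordered. We do not prove that the bounds are attained on all MDPs.

Both results come from one observation: a Markovian policy can store information in the time at which it leaves an end component. It is undecidable whether this can be done for the state through which the component was entered. In an ordered MDP, it can always be done for the sequence of components visited. The constants $2/3$ and $1/2$ measure the distance between these two kinds of knowledge.

Section~\ref{sec:prelim} gives preliminaries, and Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:hard} proves undecidability. Section~\ref{sec:blind} bounds the loss from not observing visits to targets, and Section~\ref{sec:alg} turns this bound into an algorithm. Section~\ref{sec:case} works through an instance.

\subsection*{Related work}
For unrestricted policies, multi-objective reachability is solvable in polynomial time for a fixed number of targets~\cite{ekvy}, and may need memory exponential in that number~\cite{rrs}. For deterministic stationary policies it is NP-complete~\cite{dkqr}. Markovian policies can reproduce the state-action distribution of any policy at each time~\cite{ds}, so they lose nothing when the targets are absorbing. Our targets are not absorbing.

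Markovian policies have also been studied for coverage and other submodular objectives over a finite horizon~\cite{prajapat}, and their value problem is NP-hard in a partially observed model considered in~\cite{bovy}. Qualitative problems of steering the state distribution of an MDP into a set are decidable~\cite{dms}. We know of no earlier undecidability result for Markovian policies with reachability specifications on a fully observed MDP.

Inapproximability is classical for probabilistic automata and partially observed MDPs~\cite{cl,mhc}, and we reduce from a version due to~\cite{go,fijalkow}. In those models the controller cannot see the state. The main step of our reduction forces a controller that does see the state to act as if it did not, for an unbounded time.

Finally, our algorithm borrows from stochastic probing the idea of running an adaptive strategy on independently resampled outcomes~\cite{gns}. The adaptivity gap there is exactly $2$ for monotone submodular objectives~\cite{bsz}. The factor $1/2$ in Lemma~\ref{lem:blind} is the counterpart of that result for our model. The factor $2/3$ requires an additional argument.

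\section{Preliminaries}\label{sec:prelim}

\subsection{Labeled Markov Decision Processes}
A labeled MDP (LMDP) $\mathcal M$ has a finite state set $S$, finite nonempty action sets $A(s)$, rational transition probabilities $T(s,a,s')$, and a rational initial distribution $\beta$. Its labels specify target sets $Z_1,\dots,Z_k\subseteq S$. The sc-LTL specification $\lozenge Z_i$ holds on a path that visits $Z_i$. For a policy $\pi$ we write
\[
p_i(\pi):=P_\pi(\lozenge Z_i),\qquad p(\pi):=(p_1(\pi),\dots,p_k(\pi)).
\]
Vector inequalities are coordinatewise, a scalar added to a vector is added to every coordinate, and $\gamma\circ u$ is the coordinatewise product.

A policy is \emph{Markovian} if its action distribution $\pi_t(\cdot\mid s)$ depends only on the time $t$ and the current state $s$. A \emph{table policy} is a deterministic Markovian policy whose decision rule is constant from some time on. It has a finite description, from which the rational vector $p(\pi)$ can be computed. A \emph{lottery} draws one of finitely many policies at time $0$ and follows it forever.

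The actions of a Markovian policy can be drawn in advance, independently for all pairs $(t,s)$. Thus its vector $p(\pi)$ is an average of vectors of deterministic Markovian policies.

\subsection{End Components}
An \emph{end component} is a set of states, each with a nonempty set of actions, that is closed and strongly connected under these actions. The maximal end components (MECs) are disjoint and computable~\cite{dealfaro,bk}. An action belonging to a MEC is \emph{internal}. All other actions, and the steps that use them, are \emph{external}.

If each MEC is collapsed to one state and its internal actions are deleted, no end component remains~\cite{dealfaro}. The maximal expected number of external steps is therefore finite and computable. By Markov's inequality, for each rational $\varepsilon>0$ we can compute $H\ge1$ such that, for every policy $\pi$,
\begin{equation}\label{eq:H}
P_\pi(\text{more than $H$ external steps})\le\varepsilon.
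\end{equation}

\begin{definition}
An LMDP is \emph{ordered} if no two distinct MECs are reachable from each other in its transition graph.
\end{definition}

This class contains the weakly communicating models, the models with deterministic transitions, and the models whose only end components are absorbing states. It also contains Example~1 of~\cite{xuan}.

\subsection{Probabilistic Automata}
A probabilistic automaton $\mathcal P$ has a finite state set $Q$, a finite alphabet $\Sigma$, a rational stochastic matrix $M_\sigma$ for each $\sigma\in\Sigma$, an initial state $q_0$, and a set $F\subseteq Q$ of accepting states. We take $\Sigma$ and $F$ nonempty. The value $\val(\mathcal P)$ is the supremum, over finite words, of the probability of ending in $F$.

\begin{fact}[\cite{fijalkow}, building on~\cite{go}]\label{fact:pfa}
No algorithm distinguishes probabilistic automata with $\val(\mathcal P)=1$ from those with $\val(\mathcal P)\le1/2$.
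\end{fact}

\section{Problem Formulation}\label{sec:problem}
We restrict the constrained planning problem of~\cite{xuan} to reachability specifications and Markovian policies:
\begin{equation}\label{eq:constrained}
v(\tau):=\sup\{p_1(\pi):\pi\text{ Markovian},\ p_2(\pi)\ge\tau\}.
\end{equation}
The threshold $\tau$ is \emph{feasible} if this set is nonempty. Feasibility is decidable, because a stationary policy maximizes $p_2$~\cite{bk}. We also consider the weighted problem
\begin{equation}\label{eq:weighted}
w(\lambda):=\sup\{\lambda\cdot p(\pi):\pi\text{ Markovian}\},
\end{equation}
where $\lambda$ is a rational probability vector.

\begin{definition}
Fix rational $\gamma_1,\gamma_2,\gamma\in[0,1]$. A \emph{$(\gamma_1,\gamma_2)$-algorithm} takes $\mathcal M$, a feasible rational $\tau$ and a rational $\varepsilon>0$. It returns a lottery of table policies, with rational weights, such that
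\[
p_1\ge\gamma_1v(\tau)-\varepsilon,\qquad p_2\ge\gamma_2\tau-\varepsilon.
\]
A \emph{$\gamma$-algorithm} takes $\mathcal M$, $\lambda$ and $\varepsilon$, and returns a single table policy with $\lambda\cdot p\ge\gamma w(\lambda)-\varepsilon$. Neither has a limit on its running time.
\end{definition}

\begin{theorem}\label{thm:main}
The following hold on the class of ordered LMDPs.
\begin{enumerate}
\item[(a)] A $(\gamma_1,\gamma_2)$-algorithm exists if and only if
\begin{equation}\label{eq:region}
2\gamma_1+\gamma_2\le2\quad\text{and}\quad\gamma_1+2\gamma_2\le2.
\end{equation}
\item[(b)] For two targets, a $\gamma$-algorithm exists if and only if $\gamma\le2/3$.
\item[(c)] If the number of targets is part of the input, a $\gamma$-algorithm exists if and only if $\gamma\le1/2$.
\end{enumerate}
In particular, the ``only if'' statements hold on the class of all LMDPs. (The proof is given in Section~\ref{sec:mainproof}.)
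\end{theorem}

The next example shows where the constants come from.

\begin{example}\label{ex:stair}
Fix $k,N\ge2$. The \emph{staircase} has phases $i=1,\dots,k-1$, each with stages $j=1,\dots,N$, and starts in stage $(1,1)$. Stage $(i,j)$ begins with a coin toss. With probability $1/(N-j+1)$ the path passes through a state of $Z_i$, and otherwise through an unlabeled state. Both branches then enter one state $o_{ij}$, with the following actions.
\begin{itemize}
\item \textsf{stay}, available if $j<N$, begins stage $(i,j+1)$.
\item \textsf{leave} begins phase $i+1$ with probability $1-j/N$, and otherwise enters an absorbing sink.
\end{itemize}
Phase $k$ is a single absorbing state, which forms $Z_k$.

The first successful toss of a phase is uniform on $\{1,\dots,N\}$. A policy that leaves phase $i$ as soon as it has visited $Z_i$ therefore achieves
\begin{equation}\label{eq:ideal}
p_i=\Big(\frac{N-1}{2N}\Big)^{i-1}\ge2^{1-i}-\frac1N.
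\end{equation}
Under a Markovian policy, the sequence of stages is independent of the tosses. Let $a_i$ be the probability of entering phase $i$, and let $J_i$ be the last stage begun in it. Given $J_i$, the target $Z_i$ is visited with probability $J_i/N$, and the next phase is entered with probability at most $1-J_i/N$. Hence $p_i\le a_i-a_{i+1}$ for $i<k$, and $p_k=a_k$. Summing gives
\begin{equation}\label{eq:sum}
p_1+\dots+p_k\le1.
\end{equation}
For large $N$, memory thus raises the sum from $1$ to nearly $2-2^{1-k}$.
\end{example}

\begin{remark}
On any LMDP, a lottery between the two individually optimal stationary policies gives every pair with $\gamma_1+\gamma_2\le1$. The better of these two policies gives $\gamma=1/2$. For two targets on the class of all LMDPs, the threshold for $\gamma$ therefore lies in $[1/2,2/3]$.
\end{remark}

\section{Undecidability via Separation by Exit Time}\label{sec:hard}
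This section proves that no algorithm can tell which of the two behaviors in Example~\ref{ex:stair} is available to Markovian policies.

\begin{theorem}\label{thm:gap}
Fix $k\ge2$ and a rational $\varepsilon\in(0,\frac1{4k})$. No algorithm distinguishes between the following two cases for ordered LMDPs with $k$ targets.
\begin{enumerate}
\item[(Y)] Some table policy has $p_i\ge2^{1-i}-\varepsilon$ for all $i$.
\item[(N)] Every Markovian policy has $p_1+\dots+p_k\le1+\varepsilon$.
\end{enumerate}
(The proof is given in Section~\ref{sec:gapproof}.)
\end{theorem}

We replace each merge of two branches in the staircase by a submodel with two entrances and one exit. The exit time can reveal the entrance if a given automaton has value $1$. It reveals almost nothing if the value is at most $1/2$.

\subsection{Separator Construction}
Fix a probabilistic automaton $\mathcal P$ and a rational $\eta\in(0,1)$. Let $\Gamma:=\Sigma\cup\{\#\}$, where $\#$ is a new end marker, and let $K:=|Q||\Gamma|^2\ge4$.

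\begin{definition}\label{def:sep}
The \emph{separator} has entrances $r$ and $z$, an exit $o$, the states of $Q$, and a \emph{junction} $(q,\sigma)$ for each $q\in Q$ and $\sigma\in\Gamma$. The \emph{home} of $r$ and of each $q\in Q$ is $r$. The home of $z$ is $z$.

The process moves in \emph{rounds} of two steps. A round begins at a state of $\{r,z\}\cup Q$, where an action is chosen. With probability $1/2$ the round is \emph{void} and ends at the home of that state. Otherwise it proceeds as follows.
\begin{itemize}
\item At $r$, the action \textsf{wait} ends the round at $r$, and \textsf{start} ends it at $q_0$.
\item At $q\in Q$, the actions are the letters $\sigma\in\Gamma$, and $\sigma$ leads to the junction $(q,\sigma)$.
\item At $z$, the actions are also the letters, and $\sigma$ leads to a uniformly random junction $(q,\sigma')$ with $\sigma'\ne\sigma$.
\end{itemize}
At a junction $(q,\sigma)$, the action \textsf{back} leads to $z$. The other action, \textsf{go}, has the following effect.
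\begin{itemize}
\item If $\sigma\in\Sigma$, it leads to a state drawn from $M_\sigma(q,\cdot)$.
\item If $\sigma=\#$ and $q\notin F$, it leads to $z$. This is a \emph{rejection}.
\item If $\sigma=\#$ and $q\in F$, it leads to $o$ with probability $\eta$ and to $r$ otherwise. This is an \emph{acceptance}.
\end{itemize}
A round that uses no junction passes through a dummy state with one action.
\end{definition}

The path from $r$ is meant to run the automaton, and the path from $z$ acts as a guard. By playing a letter, the guard spreads over the junctions of all other letters. A running path that uses another letter therefore risks meeting the guard. After a meeting, no Markovian policy can tell the two apart.

\begin{lemma}\label{lem:yes}
Suppose that $\val(\mathcal P)=1$, and let $\delta>0$. There are a deterministic Markovian policy and even times $t_1<t_2$ such that each of the following has probability at least $1-\delta$: the path started at $r$ at time $0$ exits by time $t_1$, and the path started at $z$ at time $0$ exits during $(t_1,t_2]$.
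\end{lemma}

\begin{proof}
Choose a word $x$ whose acceptance probability $a$ satisfies $a\eta/(a\eta+1-a)>1-\delta$. Consider a block of $|x|+2$ rounds. In the first round, $r$ plays \textsf{start}, $z$ plays any letter, and all junctions play \textsf{back}. The remaining rounds spell $x\#$. In the round of a letter $\sigma$, the state $r$ waits, while $z$ and all states of $Q$ play $\sigma$. The junctions with letter $\sigma$ play \textsf{go}, and the others play \textsf{back}.

A path that begins a block at $z$ is back at $z$ after every round. A path that begins it at $r$ ends it at $r$ if some round is void. If no round is void, that path exits with probability $a\eta$, moves to $z$ with probability $1-a$, and otherwise returns to $r$. As the block is repeated, the exit probability from $r$ tends to $a\eta/(a\eta+1-a)$. Let $t_1$ be the end of a block by which it exceeds $1-\delta$.

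The exit is reachable from every state of the separator. Hence some deterministic stationary policy exits almost surely. Use it from time $t_1$ on, and take $t_2$ large.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that $\val(\mathcal P)\le1/2$. For every Markovian policy and every common starting time, the laws of the exit time from $r$ and from $z$, on $\mathbb N\cup\{\infty\}$, are at total variation distance at most $32K\eta$. (The proof is given in the Appendix.)
\end{lemma}

\subsection{Inserting Separators into the Staircase}\label{sec:gapproof}
\emph{Proof of Theorem~\ref{thm:gap}:}
Given $\mathcal P$, set
\[
N:=\lceil2/\varepsilon\rceil,\qquad\eta:=\varepsilon/(32Kk^2N).
\]
Put a fresh copy of the separator in each stage $(i,j)$ of the staircase. The branch through $Z_i$ enters it at $r$, the other branch enters it at $z$ after the same number of steps, and its exit is $o_{ij}$. Pad the transitions between stages so that separators are entered only at even times. Call the resulting LMDP $\mathcal M_{\mathcal P}$.

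In each copy, the reachable states other than the exit form one MEC, whose only external actions are the acceptances. The other MECs are absorbing states, and no path returns to an earlier stage. Thus $\mathcal M_{\mathcal P}$ is ordered.

Suppose that $\val(\mathcal P)=1$. A separator can \emph{idle}: $r$ waits, $z$ plays any letter, and all junctions play \textsf{back}. This returns each path to its own entrance after every round. Give the separators disjoint time windows, in lexicographic order of $(i,j)$, with even starting times and enough space between them for the connecting transitions. Each separator idles until its window and then follows Lemma~\ref{lem:yes}. Its exit plays \textsf{leave} up to time $t_1$ of the window, and \textsf{stay} afterwards if $j<N$.

Except with probability at most $kN\delta$, this table policy leaves each phase in the first stage in which the target of that phase is visited. For small $\delta$, \eqref{eq:ideal} gives (Y).

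Now suppose that $\val(\mathcal P)\le1/2$, and fix a Markovian policy. Let $\mathcal M^\circ$ be the model in which both branches of each stage enter at $z$. In $\mathcal M^\circ$ the sequence of stages is independent of the tosses, so the argument for \eqref{eq:sum} applies. It also covers paths that never exit a separator.

Couple the two models stage by stage, using the same tosses. If they enter a separator at the same time, Lemma~\ref{lem:no} couples their exit times to agree except with probability $32K\eta$. Given equal exit times, the Markovian policy makes the same decision in both. So the two paths visit the same targets except with probability at most $32KkN\eta=\varepsilon/k$. This gives (N).

The map $\mathcal P\mapsto\mathcal M_{\mathcal P}$ is computable, and Fact~\ref{fact:pfa} completes the proof. \hfill$\blacksquare$

For a single sc-LTL objective that combines the two targets, no factor at all can be guaranteed.

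\begin{corollary}
Let $\gamma>0$. No algorithm, given an ordered LMDP and $\varepsilon>0$, returns a table policy that satisfies $\lozenge Z_1\wedge\lozenge Z_2$ with probability at least $\gamma$ times the Markovian supremum, minus $\varepsilon$.
\end{corollary}

\begin{proof}
Take $k=2$ and replace the probability $1-j/N$ of \textsf{leave} by $1/j$. In $\mathcal M^\circ$, leaving at stage $j$ satisfies the conjunction with probability $(j/N)(1/j)=1/N$. Thus, for $\eta=1/(32KN^2)$, the supremum in $\mathcal M_{\mathcal P}$ is at most $2/N$ if $\val(\mathcal P)\le1/2$. It is at least $\frac1N\sum_{j\le N}1/j$ if $\val(\mathcal P)=1$. Choose $N$ with $\gamma\sum_{j\le N}1/j>3$ and set $\varepsilon=1/N$. Evaluating the returned policy would distinguish the two cases.
\end{proof}

\section{Planning without Observing the Targets}\label{sec:blind}
We now turn to the positive results. This section studies an abstract model in which visits to targets are hidden but all other observations can be remembered.

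\begin{definition}
A \emph{marked model} has a finite horizon, finitely many \emph{nodes}, an initial node, and a finite nonempty set of \emph{plans} at each node. Each plan specifies a joint law of the next node and a \emph{mark set} $D\subseteq\{1,\dots,k\}$.

An \emph{informed} strategy chooses plans using all past nodes, plans and mark sets. A \emph{blind} strategy does not see the mark sets. Both may randomize. The \emph{vector} of a strategy lists the probabilities of obtaining each mark at least once.
\end{definition}

Every strategy of either kind is a mixture of the finitely many deterministic strategies of that kind. Call $\gamma\in[0,1]^k$ \emph{admissible} if all $\gamma_i\le1/2$, or if $k=2$ and \eqref{eq:region} holds.

\begin{lemma}\label{lem:blind}
For every informed strategy with vector $u$ and every admissible $\gamma$, some blind strategy has vector at least $\gamma\circ u$.
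\end{lemma}

\begin{proof}
\emph{The factor $1/2$.} After step $t$, draw a virtual mark set $D_t'$ from the conditional law of the true set $D_t$, given the plan and the new node. Feed the virtual sets to the informed strategy and follow its choices. This strategy is blind. Its plans, nodes and virtual marks have the law of an informed run.

Fix $i$, and let $t^*$ be the first step $t$ with $i\in D_t\cup D_t'$. Such a step exists with probability at least $u_i$. Given the past, the current plan and the new node, $D_t$ and $D_t'$ are independent and identically distributed. So the events $i\in D_{t^*}$ and $i\in D'_{t^*}$ have equal probability, which is at least $u_i/2$.

\emph{Two marks.} The region \eqref{eq:region} has vertices $(0,0)$, $(1,0)$, $(0,1)$ and $(2/3,2/3)$. By mixing, it suffices to treat the last three.

Let $n$ be the horizon. By backward induction, the probability of obtaining a given mark $i$ in the remaining steps is maximized by a rule that depends only on the node and the step. Call this blind rule the \emph{pursuit} of $i$.

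Let $\kappa$ be the blind strategy that acts as the informed strategy would if all mark sets so far were empty. Let $\omega$ be the sequence of plans and nodes in a run of $\kappa$. Given $\omega$, the sets $D_1,\dots,D_n$ are independent. Let $e_t$, $f_t$ and $g_t$ be the conditional probabilities that $D_t$ is $\emptyset$, $\{1\}$ and $\{2\}$, respectively. A blind strategy knows these numbers after step $t$. Put $m_t:=1-e_t-f_t$, the conditional probability that $2\in D_t$. Let $h_t$ be the success probability of the pursuit of $2$ from the node reached at step $t$.

The informed strategy agrees with $\kappa$ until its first mark. Hence $u_2\le\mathbb E[U_0]$, where the expectation is over $\omega$, $U_n=0$, and
\begin{equation}\label{eq:U}
U_{t-1}=m_t+f_th_t+e_tU_t.
\end{equation}
All $U_t$ lie in $[0,1]$.

We define three blind strategies. Each follows $\kappa$ until it switches, once and for all, to a pursuit. After step $t$, with the convention $0/0=0$:
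\begin{itemize}
\item $B_0$ continues with probability $e_t$, switches to pursue $2$ with probability $f_t$, and switches to pursue $1$ with probability $g_t$. With the remaining probability it switches to either pursuit.
\item $B_1$ continues with probability $e_t/(e_t+g_t)$, and otherwise switches to pursue $1$.
\item $B_2$ continues with probability $e_t/(e_t+f_t)$, and otherwise switches to pursue $2$.
\end{itemize}
Since $1-m_t=e_t+f_t$, the probability that $B_2$ obtains mark $2$ obeys the recursion \eqref{eq:U}. It is therefore $\mathbb E[U_0]\ge u_2$. This gives the vertex $(0,1)$, and symmetrically $B_1$ gives $(1,0)$.

The strategy $B_1$ continues with probability at least $e_t$. So $B_0$ and $B_1$ obtain mark $2$ with probabilities at least $\mathbb E[I_0]$ and $\mathbb E[J_0]$, respectively, where $I_n=J_n=0$ and
\begin{align*}
I_{t-1}&=m_t+(1-m_t)(f_th_t+e_tI_t),\\
J_{t-1}&=m_t+(1-m_t)e_tJ_t.
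\end{align*}
If $I_t+J_t\ge U_t$, then
\begin{align*}
I_{t-1}+J_{t-1}&\ge2m_t+(1-m_t)(U_{t-1}-m_t)\\
&=U_{t-1}+m_t(1-U_{t-1}+m_t)\ \ge\ U_{t-1}.
\end{align*}
By backward induction, $I_0+J_0\ge U_0$. The probabilities of mark $2$ under $B_0$, $B_1$ and $B_2$ thus sum to at least $2u_2$. By symmetry, those of mark $1$ sum to at least $2u_1$. The uniform mixture of the three strategies gives $(2/3,2/3)$.
\end{proof}

\section{An Algorithm for Ordered LMDPs}\label{sec:alg}
We build a marked model whose informed strategies bound Markovian policies from above. We then show that, if the LMDP is ordered, its blind strategies can be carried out using the clock.

\subsection{The Excursion Model}
Fix $\mathcal M$ and a rational $\varepsilon\in(0,1)$, and take $H$ from \eqref{eq:H}. For a state $s$ of a MEC $C$, let $\theta(s)>0$ be its stationary probability when all states of $C$ play uniformly random internal actions. Let $\theta_{\min}$ be the least of these rational numbers.

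The first \emph{excursion} of a path starts at time $0$ and ends at the first visit to a MEC, possibly at once. Every later excursion starts with an external action at a MEC state, and ends at the next visit to a MEC. All steps of an excursion are external.

The \emph{excursion model} has as nodes the MECs, an initial node \textsf{init}, and a node \textsf{end}. Its horizon is $n:=\lceil(H+1)/(\varepsilon\theta_{\min})\rceil$, and its plans are as follows.
\begin{itemize}
\item At \textsf{init}, a plan is a sequence $d$ of $H$ deterministic decision rules. It \emph{executes} an excursion from $\beta$ under $d$.
\item At a MEC $C$, a plan is a triple $(s,a,d)$, where $s\in C$, $a$ is an external action at $s$, and $d$ is a sequence of $H-1$ deterministic rules. With probability $\theta(s)$ it executes an excursion that starts with $(s,a)$ and then follows $d$. Otherwise its outcome is $(C,\emptyset)$.
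\item Every node also has a plan \textsf{halt}, with outcome $(\textsf{end},\emptyset)$.
\end{itemize}
An executed excursion is cut off after $H$ steps. The next node is the MEC reached, or \textsf{end} if there is none. The mark set consists of all $i$ such that $Z_i$ meets the excursion or the MEC reached.

\begin{lemma}\label{lem:upper}
For every Markovian policy $\pi$, some informed strategy of the excursion model has vector $u\ge p(\pi)-2\varepsilon$.
\end{lemma}

\begin{proof}
The informed vectors form a polytope, so we may assume that $\pi$ is deterministic. When an excursion starts, the current state and time determine the plan that describes it. Given the entire past, the excursion has the law of an execution of that plan. Here we use that $\pi$ is Markovian.

Record the plans and outcomes of the successive excursions. Before each one that starts at a MEC state $s$, insert an independent geometric number of attempts of the same plan that are not executed, with success parameter $\theta(s)$. Record \textsf{halt} once \textsf{end} is reached or no excursion remains. In this record, each outcome has the prescribed law given the current plan and all earlier entries. The conditional law of each plan given the earlier entries therefore defines an informed strategy that reproduces the law of the record.

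The first $H+1$ excursions take at most $(H+1)/\theta_{\min}$ attempts in expectation. So, except with probability $2\varepsilon$, the path has at most $H$ external steps and all its excursions are recorded within the horizon. On that event, every state visited lies on a recorded excursion or in a MEC reached by one. Every target visited is then marked.
\end{proof}

\subsection{Realizing Blind Strategies with the Clock}
\begin{lemma}\label{lem:lower}
Let $\mathcal M$ be ordered. For every blind strategy of the excursion model with vector $u$, and every $\delta>0$, some lottery of table policies has $p\ge u-\delta$.
\end{lemma}

\begin{proof}
By mixing, we may assume that the strategy is deterministic. It is then a finite tree whose vertices are the node histories of positive probability. Call a vertex \emph{active} if its depth is below the horizon and its plan is not \textsf{halt}. If the root is not active, then $u=0$. Otherwise we serve the active vertices one at a time, each in its own time window.

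\emph{Order of service.} Serve the root first. Call an active vertex \emph{pending} if its parent has been served and it has not. We maintain the invariant that distinct pending vertices end at distinct MECs. Since $\mathcal M$ is ordered, reachability is a partial order on MECs. Serve next a pending vertex from whose MEC $C$ no other pending MEC is reachable. Its active children end at distinct MECs, each equal to $C$ or reachable from $C$. So the invariant is preserved.

\emph{The windows.} All MEC states play uniformly random internal actions, except where stated below. The window of the root consists of the first $H$ steps, in which the states outside MECs follow its plan. Fix a large integer $L$. The window of any other vertex, with plan $(s,a,d)$, has three parts:
\begin{enumerate}
\item a waiting period, with length uniform on $\{L,\dots,2L-1\}$;
\item one step in which $s$ plays $a$;
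\item $H-1$ steps in which the states outside MECs follow $d$.
\end{enumerate}
One more waiting period follows the last window. The waiting lengths are independent and are drawn at time $0$. Unspecified decisions are arbitrary. This is a lottery of Markovian policies over a bounded horizon. Drawing their actions in advance turns it into a lottery of table policies.

\emph{Correctness.} Assign the path to the root at time $0$. At the end of the window of its current vertex, assign it to the child given by the MEC it occupies, or by \textsf{end} if it occupies none. By the invariant, no other vertex at the same MEC is served while the vertex of the path is pending. The path therefore stays in that MEC until its own window.

The internal chain of the MEC is irreducible, so its Ces\`aro averages converge to $\theta$. As $L\to\infty$, the probability that the path is at $s$ when the waiting period ends tends to $\theta(s)$, uniformly over its past. If it is at $s$, it executes the excursion. Otherwise it remains in the MEC. Moreover, a path that reaches a MEC visits all states of that MEC in the next waiting period, with probability tending to $1$.

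The tree is finite. Hence, with probability tending to $1$, the path can be coupled with a run of the blind strategy so that it visits $Z_i$ for every mark $i$ of that run. Its moves after reaching an inactive vertex cannot undo a visit.
\end{proof}

\subsection{The Algorithm and Its Optimality}\label{sec:mainproof}
\begin{algorithm}[t]
\caption{Approximating Markovian Performance}\label{alg:main}
\begin{algorithmic}[1]
\small
\STATE \textbf{Input:} ordered LMDP $\mathcal M$, admissible rational $\gamma$, rational $\varepsilon\in(0,1)$
\STATE Construct the excursion model for $\mathcal M$ and $\varepsilon$
\STATE Compute the finite set $\mathcal U$ of vectors of its deterministic informed strategies
\STATE $\mathcal L:=\emptyset$
\REPEAT
\STATE Add to $\mathcal L$ the next policy in an enumeration of all table policies
\UNTIL{for each $u\in\mathcal U$, some lottery over $\mathcal L$ has $p\ge\gamma\circ u-\varepsilon$}
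\STATE \textbf{return} $\mathcal L$
\end{algorithmic}
\end{algorithm}

\emph{Proof of Theorem~\ref{thm:main}:}
The stopping test of Algorithm~\ref{alg:main} consists of finitely many linear programs. By Lemmas~\ref{lem:blind} and~\ref{lem:lower}, it eventually succeeds. Run the algorithm with accuracy $\varepsilon/3$. Every informed vector is in the convex hull of $\mathcal U$. By Lemma~\ref{lem:upper}, for every Markovian $\pi$ some lottery over $\mathcal L$ then satisfies
\begin{equation}\label{eq:list}
p\ge\gamma\circ p(\pi)-\varepsilon.
\end{equation}
For the ``if'' part of (a), maximize $p_1$ over lotteries on $\mathcal L$ subject to $p_2\ge\gamma_2\tau-\varepsilon$. This is a linear program, and by \eqref{eq:list} its value is at least $\gamma_1v(\tau)-\varepsilon$. For (b) and (c), take all coordinates of $\gamma$ equal, and return the member of $\mathcal L$ with the largest $\lambda\cdot p$. It is at least as good as any lottery over $\mathcal L$.

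For the ``only if'' part of (a), suppose that a $(\gamma_1,\gamma_2)$-algorithm exists with $\gamma_1+\gamma_2/2>1$. Fix a small $\varepsilon$ with $\gamma_1+\gamma_2/2>1+5\varepsilon$. Take an instance of Theorem~\ref{thm:gap} with $k=2$, and set $\tau=1/2-\varepsilon$. If $\tau$ is infeasible, we are in case (N). Otherwise, run the algorithm and evaluate its output. In case (Y),
\[
p_1+p_2\ge\gamma_1+\gamma_2/2-4\varepsilon>1+\varepsilon.
\]
In case (N), every lottery of table policies has $p_1+p_2\le1+\varepsilon$. This contradicts Theorem~\ref{thm:gap}. If instead $\gamma_2+\gamma_1/2>1$, exchange the two targets.

Similarly, a $\gamma$-algorithm run with uniform $\lambda$ distinguishes (Y) from (N) whenever $\gamma(2-2^{1-k})>1$ and $\varepsilon$ is small enough. Taking $k=2$ proves (b), and taking $k$ large proves (c). \hfill$\blacksquare$

\begin{remark}
Algorithm~\ref{alg:main} establishes computability and is not meant to be efficient. Above the thresholds of Theorem~\ref{thm:main}, the length of the shortest adequate table has no computable bound, since such a bound would permit exhaustive search.
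\end{remark}

\section{Case Study}\label{sec:case}
Take $\mathcal M_{\mathcal P}$ with $k=2$ and $N=100$, and choose $\eta$ so that $32Kk^2N\eta=0.001$. Read $Z_1$ as an inspection and $Z_2$ as a delivery whose chance of success falls with every inspection attempt.

Among all policies, the sum $p_1+p_2$ is maximized by leaving at the first successful inspection. After a success, staying only lowers the chance of delivery. Before a success, leaving yields less than $1$ and staying can yield at least $1$. This switching policy achieves $(1,0.495)$ for every $\mathcal P$. Table~\ref{tab:case} compares it with the bounds from the proof of Theorem~\ref{thm:gap}. No algorithm can tell which of the last two columns describes a given instance.

\begin{table}[t]
\centering
\caption{Suprema in the staircase with separators}\label{tab:case}
\begin{tabular}{lccc}
\hline
 & All & \multicolumn{2}{c}{Markovian policies}\\
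 & policies & $\val=1$ & $\val\le1/2$\\
\hline
$p_1+p_2$ & $1.495$ & $1.495$ & $\le1.001$\\
$p_1$, given $p_2\ge0.49$ & $1$ & $1$ & $\le0.511$\\
$p_2$, given $p_1\ge0.99$ & $\ge0.495$ & $\ge0.495$ & $\le0.011$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
Recording which of two targets has been visited makes constrained reachability planning a linear program. Without that record, no algorithm guarantees a factor above $2/3$, even when compared only with other Markovian policies. On ordered MDPs we have determined exactly which guarantees are computable. Whether the factor $2/3$ can also be attained when several end components are reachable from each other remains open.

\section*{Appendix}
\emph{Proof of Lemma~\ref{lem:no}:}
Fix the policy and the starting time, and number the rounds $1,2,\dots$. Let $\sigma_j$ be a most likely letter at $z$ in round $j$. The sequence $(\sigma_j)$ is deterministic, because the policy is Markovian.

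Run two independent paths, $X$ from $r$ and $Y$ from $z$. They \emph{meet} when they occupy the same state at the same time. Let $\rho\le\infty$ be the first round in which they meet or one of them exits. The event $\{\rho\ge j\}$ is determined before round $j$.

If $Y$ is made to copy $X$ after their first meeting, its law does not change. The two exit times can then differ only if a path exits before any meeting, and hence in round $\rho$. An exit occurs only at an acceptance, with probability $\eta$. So the total variation distance is at most
\begin{equation}\label{eq:tv}
\eta\,\big(\mathbb E[N_X]+\mathbb E[N_Y]\big),
\end{equation}
where $N_X$ and $N_Y$ count the acceptances of the independent paths in rounds $j\le\rho$. We show that $\mathbb E[N_X]\le16K$. The same argument applies to $Y$.

\emph{Step 1: errors are rare.} Say that $X$ \emph{errs} in round $j$ if one of the following holds.
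\begin{enumerate}
\item[(E1)] It begins the round at $z$ and ends it elsewhere, or begins it elsewhere and ends it at $z$.
\item[(E2)] It begins the round in $Q$ and visits a junction whose letter is not $\sigma_j$.
\end{enumerate}In particular, a rejection in a round begun in $Q$ is an error. Let $R$ be the expected number of rounds $j\le\rho$ in which $X$ errs.

If $X$ and $Y$ begin a round with the same home, then with probability $1/4$ both rounds are void and the paths meet. So the expected number of such rounds $j\le\rho$ is at most $4\sum_jP(\rho=j)\le4$.

Now let $\rho\ge j$, and suppose that the paths begin round $j$ with different homes. Condition on the past and on the moves of $X$ in this round.

If (E1) occurs, then $X$ either exits or acquires the home that $Y$ had. In the latter case, with probability $1/8$, round $j$ is void for $Y$ and round $j+1$ is void for both. This forces $\rho\le j+1$.

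If (E2) occurs, then $Y$ began the round at $z$. It plays $\sigma_j$ with probability at least $1/|\Gamma|$, and its round is not void with probability $1/2$. It then lands on the junction of $X$ with probability at least $1/(|Q||\Gamma|)$.

In both cases $\rho\in\{j,j+1\}$ has conditional probability at least $1/(2K)$, since $K\ge4$. Summing over $j$ gives
\begin{equation}\label{eq:R}
R\le4+2K\sum_jP(\rho\in\{j,j+1\})\le4+4K.
\end{equation}

\emph{Step 2: acceptances are charged to errors.} A \emph{run} is a maximal sequence of consecutive rounds that $X$ begins in $Q$. It contains at most one acceptance. The round just before a run begins at $r$ or at $z$. Call the run \emph{proper} in the first case, so that a proper run starts at $q_0$.

An acceptance outside the proper runs occurs either in a round that leaves $z$ or in the run launched by such a round. That round is an error, and it accounts for at most one acceptance. These acceptances contribute at most $R$ to $\mathbb E[N_X]$.

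Consider a proper run that begins in round $i$, and condition on the past of both paths. Couple it with a \emph{faithful} run, which plays $\sigma_i,\sigma_{i+1},\dots$ and always plays \textsf{go}. Use the same void rounds and automaton transitions for as long as the two agree. Any departure from the faithful run is an error: another letter in a nonvoid round is (E2), and \textsf{back} is (E1).

If $\#$ does not occur in $\sigma_i\sigma_{i+1}\cdots$, the faithful run never accepts. Otherwise, let $x$ be the word before the first $\#$, and let $a\le1/2$ be its acceptance probability in $\mathcal P$. The faithful run accepts with probability $2^{-|x|-1}a$ and rejects with probability $2^{-|x|-1}(1-a)$. If it rejects, the actual run has either departed from it or rejected, and so has erred. Hence
\begin{align*}
&P(\text{the run accepts without error})\\
&\qquad\le P(\text{the faithful run accepts})\\
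&\qquad\le P(\text{the faithful run rejects})\le P(\text{the run errs}).
\end{align*}
It follows that $P(\text{the run accepts})\le2P(\text{the run errs})$.

Sum this inequality over the proper runs that begin in rounds $i\le\rho$. This is legitimate because that event is determined before round $i$. At most one of these runs extends beyond round $\rho$, so the expected number of them that err is at most $R+1$. They therefore contribute at most $2(R+1)$ to $\mathbb E[N_X]$. By \eqref{eq:R} and $K\ge4$,
\[
\mathbb E[N_X]\le3R+2\le12K+14\le16K.
\]
Substituting in \eqref{eq:tv} gives the bound $32K\eta$. \hfill$\blacksquare$

\end{document}
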